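\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist{noitemsep,leftmargin=*}
\setlist[enumerate]{label={\rm(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}

\title[Limits on learning $\ell_2$-optimal dictionaries]{Sharp Limits on Learning Optimal Dictionaries for Least Squares Representation}
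\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $\ell_2$-optimal dictionary is a collection of vectors of prescribed lengths that represents a random vector in $\R^n$ with the least mean squared norm of coefficients. Sheriff and Chatterjee computed these dictionaries from the mean and the covariance, and showed that accurate estimates of these two quantities give a nearly optimal cost. We determine how far this statement can be improved, up to universal constants, for every $n\ge2$ and every sequence of at least $n$ lengths. Given $N\ge4n$ samples of an unknown Gaussian distribution, the minimax expected relative excess cost is of order $n/N+\kappa/\sqrt N$. Here $\kappa\in[0,\sqrt n]$ is an explicit function of the lengths that vanishes precisely when they are the lengths of a tight frame. The algorithm of Sheriff and Chatterjee attains this rate. We also find the Gaussian sample complexity for every approximation factor, and the sharp order of the loss under deterministic relative errors of size at most $1/2$.
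\end{abstract}

\maketitle

\section{Introduction}

A small example displays the phenomenon studied here. Let $V$ be a centered random vector in $\R^2$ with covariance $\Sigma=\diag(1+t,1-t)$, where $0<t\le1/2$. If $V$ is expanded in the columns of an invertible matrix $D$, the mean squared norm of its coefficients is $\tr(\Sigma(DD^\top)^{-1})$. Suppose that the two variances are mistaken for each other, and that $D$ is optimized for $\diag(1-t,1+t)$. If both columns must have unit length, the mistake multiplies the optimal cost by $2/\sqrt{1-t^2}-1\approx1+t^2$. If their squared lengths must be $2$ and $1$, the long vector is placed on the wrong axis, and the cost rises from $(3-t)/2$ to $(3+t)/2$. The same error is of second order for one choice of lengths and of first order for another. One therefore expects the lengths to govern the amount of data needed to design a good dictionary.

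The design problem was introduced by Sheriff and Chatterjee with a motivation from control theory: if $D$ is the reachability matrix of a linear system, the cost above is the mean energy needed to reach a random target. They solved it for unit lengths in \cite{SC17a}, and for arbitrary squared lengths $\alpha_1\ge\dots\ge\alpha_K>0$ in \cite{SC17b}. The solution depends only on the mean and the covariance of $V$. These have to be estimated in practice, and \cite[Proposition 2.7]{SC17b} states that the cost tends to the optimum as the estimates converge. No rate is given there.

A first rate is easy to find. The cost is linear in the covariance, so a small relative error $\delta$ in the covariance increases it by a factor $1+O(\delta)$. For Gaussian data in $\R^n$ this leads to $O(n/\eps^2)$ samples for a factor $1+\eps\le2$. The example suggests that this bound is sometimes wasteful. Our purpose is to find the truth for every sequence of lengths, with lower bounds that apply to all procedures. Up to universal constants, we obtain the following.
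\begin{itemize}
\item With $N\ge4n$ Gaussian samples, the best possible worst-case expected relative excess cost is $n/N+\kappa/\sqrt N$, where $\kappa$ is defined in \eqref{eq:kappa}. The algorithm of \cite{SC17b}, applied to the sample mean and covariance, attains it. No condition is imposed on the rank, the condition number or the eigenvalue gaps of the nonzero covariance.
\item The number $\kappa$ vanishes if and only if $\alpha_1\le\frac1n\sum_i\alpha_i$. This is the \emph{fundamental inequality} of \cite{CFKLT06}, which characterizes the lengths of tight frames. It thus also separates the learning rate $1/N$ from the rate $1/\sqrt N$.
\item For every $\eps>0$, the number of Gaussian samples needed for an expected cost within a factor $1+\eps$ of the optimum is $r_\eps+n/\eps+\kappa^2/\eps^2$. The explicit term $r_\eps\le n$ matters only for large $\eps$.
\item If the mean and covariance are known up to a relative error $\delta\le1/2$, the best possible worst-case relative excess cost is $\delta^2+\kappa_0\delta$, where $\kappa_0$ is a companion of $\kappa$.
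\end{itemize}

Sample complexity bounds are available for sparse dictionary learning, e.g., \cite{VMB11,JEG16}, but they concern approximation error or the recovery of a generating dictionary. The closest statistical work is on principal component analysis (PCA). Rei\ss{} and Wahl \cite{RW20} studied the interplay of the rates $1/N$ and $1/\sqrt N$ for its excess risk, and the proof of Lemma \ref{lem:pca} starts from their representation of that risk and their self-bounding argument. Milbradt and Wahl \cite{MW20} gave constant-factor guarantees for PCA with few samples. Wahl \cite{Wah21} obtained lower bounds by differentiating along the orthogonal group under a Haar prior; we borrow this idea in Lemma \ref{lem:posterior}, where an estimate in operator norm is needed. In PCA the decision is a projection, whose spectrum is fixed. Here the spectrum of $DD^\top$ is also chosen from the data, subject to majorization constraints whose active set depends on the covariance. The main new ingredient, Lemma \ref{lem:key}, bounds the multipliers of these constraints for all covariances at once in terms of the lengths alone.

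Section \ref{sec:main} formulates the problem and contains the main results, an algorithm for small samples, and examples. Section \ref{sec:tools} collects the tools. The main results are proved in Section \ref{sec:proofs} and the auxiliary ones in Section \ref{sec:aux}.

\subsection*{Notations}
Throughout, $K\ge n\ge2$ and $\alpha_1\ge\dots\ge\alpha_K>0$ are fixed, and $\tau_k\Let\sum_{i>k}\alpha_i$. The eigenvalues of a symmetric matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, its leading $j\times j$ block is $A_{[j]}$, and $\preceq$ is the positive semidefinite order. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_1$ for the trace norm, and $[A,B]\Let AB-BA$. The projection of $\R^n$ onto its first $r$ coordinates is $P_r$. Shorter sequences and smaller matrices are padded with zeros when necessary. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends on no parameter, and $a\asymp b$ means $a\lesssim b\lesssim a$.

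\section{The $\ell_2$-optimal dictionary learning problem and its solution}\label{sec:main}

A \emph{dictionary} is a matrix $D=(d_1\ \cdots\ d_K)\in\R^{n\times K}$ with $\norm{d_i}^2=\alpha_i$ for all $i$. For $A\succeq0$ let
\[
\Phi(A,D)\Let\sup_{\eta>0}\tr\bigl(A(DD^\top+\eta I_n)^{-1}\bigr),\qquad F(A)\Let\min_D\Phi(A,D).
\]
Thus $\Phi(A,D)=\tr(A(DD^\top)^+)$ if $\image(A)\subset\image(D)$, and $\Phi(A,D)=\infty$ otherwise. Both $\Phi(\cdot,D)$ and $F$ are monotone and positively homogeneous, and $\Phi(\cdot,D)$ commutes with expectations. A minimizing $D$ is called \emph{optimal for $A$}.

Let $V$ have mean $\mu$ and covariance $\Sigma\ne0$. Given a center $c\in\R^n$, we represent $V$ by the shortest vector $f$ with $V-c=Df$, at infinite cost if there is none. The mean of $\norm{f}^2$ is $\Phi(\Sigma+(\mu-c)(\mu-c)^\top,D)$, and its least possible value is $F(\Sigma)$. The \emph{relative excess cost} of $(c,D)$ is
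\[
\exc_{\mu,\Sigma}(c,D)\Let\frac{\Phi\bigl(\Sigma+(\mu-c)(\mu-c)^\top,D\bigr)}{F(\Sigma)}-1 .
\]

Our answers involve the following functions of the lengths. For $1\le r\le n$ let $\ell_r$ be the unique number $\ell\ge\alpha_r$ with $\sum_{i\le r}\max\{\alpha_i,\ell\}=\tau_0$, and put
\[
\beta^{(r)}_i\Let\max\{\alpha_i,\ell_r\},\qquad w^{(r)}_i\Let1/\beta^{(r)}_i\qquad(1\le i\le r).
\]
The sequence $\beta^{(r)}$ is the flattest spectrum of a frame operator in $\R^r$ with the given lengths, familiar from \cite{VA99,CFKLT06}. The mean of $w^{(r)}$ and its relative mean deviation from the median are
\[
h_r\Let\frac1r\sum_{i\le r}w_i^{(r)},\qquad g_r\Let\frac1{rh_r}\sum_{i\le r/2}\bigl(w^{(r)}_{r+1-i}-w^{(r)}_i\bigr)\in[0,1].
\]
For $\theta\in\{0,1/2\}$ and $\eps>0$ we define
\begin{equation}\label{eq:kappa}
\kappa_\theta\Let\max_{1\le r\le n}r^\theta g_r,\qquad\kappa\Let\kappa_{1/2},\qquad r_\eps\Let\min\{r\ge1\mid h_n\le(1+\eps)h_r\}.
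\end{equation}
Note that $g_r=0$ if and only if $\beta^{(r)}$ is constant, that is, if and only if $\alpha_1\le\tau_0/r$. Consequently,
\begin{equation}\label{eq:fund}
\kappa=0\iff\kappa_0=0\iff\alpha_1\le\frac1n\sum_{i=1}^K\alpha_i .
\end{equation}
We treat deterministic errors first, and sampling errors second.

\subsection{Step I: estimates of a given accuracy}
We call $(\mu',\Sigma')$ a \emph{$\delta$-estimate} of $(\mu,\Sigma)$ if
\[
(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma\quad\text{and}\quad(\mu'-\mu)(\mu'-\mu)^\top\preceq\delta^2\Sigma .
\]

\begin{theorem}\label{thm:det}
Let $0<\delta\le1/2$.
\begin{enumerate}
\item If $(\mu',\Sigma')$ is a $\delta$-estimate of $(\mu,\Sigma)$ and $D'$ is optimal for $\Sigma'$, then
\[
\exc_{\mu,\Sigma}(\mu',D')\lesssim\delta^2+\kappa_0\delta .
\]
\item There is a pair $(\mu',\Sigma')$ with the following property. For every center $c$ and dictionary $D$, it is a $\delta$-estimate of some $(\mu,\Sigma)$ for which
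\[
\exc_{\mu,\Sigma}(c,D)\ge\delta^2/96+\kappa_0\delta/4 .
\]
\end{enumerate}
\end{theorem}

\subsection{Step II: Gaussian samples}
A \emph{learner} is a measurable, possibly randomized, map from a sample $V_1,\dots,V_N$ to a pair $(c,D)$. For independent samples from $\mathcal N(\mu,\Sigma)$, the minimax risk and the sample complexity are
\[
R_N\Let\inf_{\text{learners}}\ \sup_{\mu\in\R^n,\ 0\ne\Sigma\succeq0}\EE\exc_{\mu,\Sigma}(c,D),\qquad N^*(\eps)\Let\min\{N\ge1\mid R_N\le\eps\}.
\]
Since samples may be discarded, $R_N$ is non-increasing. Let $\hat\mu$ be the sample mean and $\hS\Let\frac1{N-1}\sum_j(V_j-\hat\mu)(V_j-\hat\mu)^\top$. The \emph{plug-in learner} returns $\hat\mu$ and an optimal dictionary for $\hS$, chosen as a function of $\hS$; this is the procedure of \cite{SC17b}.

\begin{theorem}\label{thm:main}
For Gaussian samples the following hold.
\begin{enumerate}
\item If $N\ge4n$, then
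\[
R_N\asymp\frac nN+\frac{\kappa}{\sqrt N}.
\]
The plug-in learner attains the upper bound. The lower bound holds for all $N\ge n$.
\item If $2N\le n$, then $1+R_N\ge h_n/(2h_{2N})$. If $2\le r\le n/2$ and $N\ge4r$, then $1+R_N\lesssim h_n/h_r$, and Algorithm \ref{alg} attains this upper bound.
\item For every $\eps>0$,
\[
N^*(\eps)\asymp r_\eps+\frac n\eps+\frac{\kappa^2}{\eps^2}.
\]
\end{enumerate}
\end{theorem}

Under \eqref{eq:fund} we have $h_r=r/\tau_0$ and $r_\eps=\lceil n/(1+\eps)\rceil$. This gives a dichotomy.

\begin{corollary}
If $\alpha_1\le\frac1n\sum_i\alpha_i$, then $N^*(\eps)\asymp1+n/\eps$ for all $\eps>0$. Otherwise $\liminf_{N\to\infty}\sqrt N\,R_N>0$.
\end{corollary}

\begin{remark}
For $\eps\le1$, part (iii) reads $N^*(\eps)\asymp n/\eps+\kappa^2/\eps^2$. When $N<4n$, the theorem is sharp up to a constant factor in the number of samples; it need not determine $R_N$ itself up to a constant factor.
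\end{remark}

\begin{algorithm}[ht]
\caption{Learning a dictionary from few samples.}\label{alg}
\KwIn{An integer $2\le r\le n/2$ and $N\ge4r$ samples.}
\KwOut{A center and a dictionary.}
\nl Compute $\hat\mu$, $\hS$, and orthonormal eigenvectors $v_1,\dots,v_n$ of $\hS$, in non-increasing order of the eigenvalues.

\nl Compute the optimal spectrum $\hat\lambda$ of $\hS$ (Theorem \ref{thm:sc}), and set $\lambda\Let\frac12(\hat\lambda+\beta^{(n)})$.

\nl Draw $\pi$ uniformly among the permutations of $\{1,\dots,n\}$ that fix $1,\dots,r$.

\nl Return $\hat\mu$ and a dictionary $D$ with $DD^\top=\sum_i\lambda_iv_{\pi(i)}v_{\pi(i)}^\top$.
\end{algorithm}

\subsection{An example with two lengths}
Let $K=n$, let $k$ of the $\alpha_i$ equal $b\ge2$, where $1\le k\le n/2$, and let the others equal $1$. Put $\bar r\Let k+(n-k)/b$. Then $g_r=0$ for $r\le\bar r$. For $r>\bar r$ we have $\ell_r=(n-k)/(r-k)$ and
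\[
g_r=\frac{\min\{k,r-k\}\,(1/\ell_r-1/b)}{k/b+(r-k)/\ell_r}\le\frac{2k}r .
\]
The choice $r=k+\lceil\max\{k,2(n-k)/b\}\rceil$ satisfies $r\le\min\{n,2\bar r\}$ and $\ell_r\le b/2$, so that $g_r\ge k/(2r)$. Hence
\[
\kappa^2\asymp\frac{k^2}{k+n/b}.
\]
For $k=b=\sqrt n$ we get $\kappa^2\asymp\sqrt n$, whereas $ng_n^2\le4$. The maximum over $r$ in \eqref{eq:kappa} is therefore essential. In this case our lower bound comes from covariances whose rank is of order $\sqrt n$.

\subsection{An example with geometric lengths}
Let $K=n$ and $\alpha_i=2^{-i}$. Then $\ell_r=\tau_{r-1}$, $h_r\asymp2^r/r$ and $g_n\ge1/3$. Thus $\kappa^2\asymp n$, and
\[
N^*(\eps)\asymp n+n/\eps^2\qquad\text{for }0<\eps\le2^{n/2}.
\]
Here the easy bound of the Introduction cannot be improved, and even an exponentially large approximation factor requires a number of samples proportional to $n$.

\subsection{Other distributions}
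The lower bounds of Theorem \ref{thm:main} apply to any class of distributions containing the Gaussian ones. The guarantee for the plug-in learner extends, in probability, to sub-Gaussian distributions. Finite variance, the standing assumption of \cite{SC17b}, permits no uniform rate at all.

\begin{proposition}\label{prop:other}
\leavevmode
\begin{enumerate}
\item Let $V=\mu+\Sigma^{1/2}X$, where $X$ is centered, has covariance $I_n$, and satisfies $\EE\exp(\langle X,v\rangle^2/a^2)\le2$ for all unit vectors $v$. There is $C_a$, depending only on $a$, such that for $u\ge1$ and $N\ge C_aun$ the plug-in learner satisfies
\[
\exc_{\mu,\Sigma}\le C_a\bigl(un/N+\kappa\sqrt{u/N}\bigr)
\]
with probability at least $1-e^{-u}$.
\item For every $N$ and every learner, the supremum of $\EE\exc_{\mu,\Sigma}$ over all distributions with finite nonzero covariance is at least $n-1$.
\end{enumerate}
\end{proposition}

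\section{Mathematical tools and auxiliary results}\label{sec:tools}

\subsection{Majorization and optimal spectra}
Consider the convex set
\[
\Lambda\Let\Bigl\{\lambda\in\R^n\Bigm|\lambda_1\ge\dots\ge\lambda_n\ge0,\ \ \sum_i\lambda_i=\tau_0,\ \ \sum_{i>k}\lambda_i\le\tau_k\text{ for }0\le k\le n\Bigr\}.
\]
A symmetric matrix equals $DD^\top$ for some dictionary $D$ if and only if its ordered spectrum lies in $\Lambda$; see \cite{CL10} or \cite[Theorem 3.5]{SC17b}. We use the solution of the design problem in the following form.

\begin{theorem}[{\cite[Theorem 2.3, Lemma 3.7 and their proofs]{SC17b}}]\label{thm:sc}
Let $\Sigma\succeq0$ have rank $m\ge1$, let $s_i\Let\sqrt{\sigma_i(\Sigma)}$, and let $\psi_m(y)\Let\sum_{i<m}\alpha_iy_i^2+\tau_{m-1}y_m^2$. Then
\begin{equation}\label{eq:dual}
F(\Sigma)=\min_{\lambda\in\Lambda}\sum_{i\le m}\frac{s_i^2}{\lambda_i}=\max_{0\le y_1\le\dots\le y_m}\Bigl(2\sum_{i\le m}s_iy_i-\psi_m(y)\Bigr).
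\end{equation}
The maximizer $x$ has positive entries. The minimizer, called the optimal spectrum, is $\lambda_i=s_i/x_i$ for $i\le m$ and $\lambda_i=0$ for $i>m$. It satisfies $\sum_{i>k}\lambda_i=\tau_k$ whenever $1\le k<m$ and $x_k<x_{k+1}$. A dictionary $D$ is optimal for $\Sigma$ if and only if $DD^\top=\sum_{i\le m}\lambda_iu_iu_i^\top$ for orthonormal vectors $u_i$ with $\Sigma u_i=s_i^2u_i$.
\end{theorem}

Comparison of the two expressions in \eqref{eq:dual} gives
\begin{equation}\label{eq:value}
F(\Sigma)=\sum_{i\le m}s_ix_i=\psi_m(x).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $1\le r\le n$, $\beta\Let\beta^{(r)}$ and $w\Let w^{(r)}$.
\begin{enumerate}
\item $\beta\in\Lambda$, and $\tau_l\le r\beta_{l+1}$ for $0\le l<r$.
\item $F(A)\ge\sum_{i\le r}w_i\bigl(2\sqrt{\sigma_i(A)}-1\bigr)$ for every $A\succeq0$ of rank $r$, and $F(P_r)=rh_r$.
\item $h_r/r\le h_{r'}/r'$ for $r\le r'\le n$, and $F(A)\ge h_r\sum_{i>r}\sigma_i(A)$ for every $A\succeq0$.
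\item $rh_rg_r=\min_{z\in\R}\sum_{i\le r}|w_i-z|=\sum_{k=1}^{r-1}\min\{k,r-k\}(w_{k+1}-w_k)$.
\end{enumerate}
\end{lemma}

\subsection{Perturbation of optimal dictionaries}
First order losses are caused by the jumps of the dual solution $x$, which occur at active majorization constraints. The next lemma bounds their total effect.

\begin{lemma}\label{lem:key}
In the setting of Theorem \ref{thm:sc}, put $x_0\Let0$ and, for $0\le k<m$,
\[
\gamma_k\Let x_{k+1}-x_k,\qquad\rho_k\Let\sum_{i\le m}\min\Bigl\{1,\frac{s_i}{s_{k+1}}\Bigr\}=k+\sum_{i>k}\frac{s_i}{s_{k+1}}.
\]
Then
\begin{equation}\label{eq:mass}
\sum_{k=0}^{m-1}\gamma_ks_{k+1}(\rho_k-k)=F(\Sigma),
\end{equation}
and for $\theta\in\{0,1/2\}$,
\begin{equation}\label{eq:key}
\sum_{k=1}^{m-1}\gamma_ks_{k+1}\,\rho_k^\theta\min\{k,\rho_k-k\}\le180\,\kappa_\theta F(\Sigma).
\end{equation}
\end{lemma}

In the next two statements $m\le n$, $S=\diag(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m>0$, and $Z$ is a symmetric $m\times m$ matrix. We set
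\[
\Sigma\Let S^2,\qquad\Sigma'\Let S(I_m+Z)S,\qquad\xi_\theta(Z)\Let\max_{1\le j\le m}j^{-\theta}\norm{Z_{[j]}}.
\]

\begin{lemma}\label{lem:pca}
Let $\norm Z\le1/2$, and let $v_1,\dots,v_m$ be orthonormal vectors with $\Sigma'v_i=\sigma_i(\Sigma')v_i$. For $1\le k<m$ let $j_k$ be the number of indices $j$ with $s_j^2\ge s_{k+1}^2/2$. Then
\[
\Gamma_k\Let\sum_{i>k}\bigl(\langle v_i,Sv_i\rangle-s_i\bigr)\le8\norm{Z_{[j_k]}}\min\Bigl\{ks_{k+1},\sum_{i>k}s_i\Bigr\}+100\norm Z^2\sum_{i>k}s_i .
\]
\end{lemma}

\begin{proposition}\label{prop:pert}
If $\norm Z\le1/2$ and $D'$ is optimal for $\Sigma'$, then for $\theta\in\{0,1/2\}$,
\[
\Phi(\Sigma,D')-F(\Sigma)\lesssim\bigl(\norm Z^2+\kappa_\theta\,\xi_\theta(Z)\bigr)F(\Sigma).
\]
\end{proposition}

\subsection{Nearly isotropic covariances}\label{sec:prior}
Let $2\le r\le n$ and $0<t\le1/2$. Let $B_0$ be a diagonal $r\times r$ matrix with $\lfloor r/2\rfloor$ entries $1$, as many entries $-1$, and one entry $0$ if $r$ is odd. Put $B\Let UB_0U^\top$, where $U$ is Haar distributed on the orthogonal group $O(r)$. The first lemma measures the gain from knowing $B$, and the second shows that a sample reveals little about $B$ in any direction.

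\begin{lemma}\label{lem:tilt}
We have $F(P_r+tB)\le rh_r\bigl(1-tg_r/2-t^2/24\bigr)$. If $A$ is a symmetric $r\times r$ matrix with $\tr A=0$ and $\norm A\le1$, then
\[
F(P_r+tA)\ge rh_r\bigl(1-tg_r\norm A-t^2\norm A^2\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:posterior}
Let $N\ge r$ and, given $B$, let $V_1,\dots,V_N$ be independent with law $\mathcal N(0,P_r+tB)$. Then $\bar B\Let\EE[B\mid V_1,\dots,V_N]$ satisfies $\EE\norm{\bar B}^2\le C_0t^2N/r$ for a universal constant $C_0\ge1$.
\end{lemma}

\subsection{Gaussian matrices}
The following is a routine consequence of \cite{DS01,CD05}.

\begin{lemma}\label{lem:gauss}
Let $G$ be an $m\times\nu$ matrix of independent standard normal variables, $m\le\nu$, and let $Z\Let GG^\top/\nu-I_m$. Then $\EE\xi_{1/2}(Z)^6\lesssim\nu^{-3}$, and hence $\EE\norm Z^6\lesssim(m/\nu)^3$. If $\nu\ge3\max\{m,2\}$, then $\EE\norm{(I_m+Z)^{-1}}^2\lesssim1$.
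\end{lemma}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:det}}
(i) The matrices $\Sigma$ and $\Sigma'$ have the same image. In an eigenbasis of $\Sigma$ they have the form required by Proposition \ref{prop:pert}, with $\xi_0(Z)=\norm Z\le\delta$. The condition on $\mu'$ gives
\[
1+\exc_{\mu,\Sigma}(\mu',D')\le(1+\delta^2)\,\Phi(\Sigma,D')/F(\Sigma),
\]
and the proposition with $\theta=0$ yields the claim.

(ii) Since $g_1=0$, there is $r\ge2$ with $g_r=\kappa_0$. Let $t\Let\delta/2$ and take $B$ from Section \ref{sec:prior}. As $(1-\delta)(1+t)\le1\le(1+\delta)(1-t)$, the pair $(0,P_r)$ is a $\delta$-estimate of $(0,P_r+tB)$ for every value of $B$. Since $\EE B=0$, every dictionary satisfies
\[
\EE\Phi(P_r+tB,D)=\Phi(P_r,D)\ge rh_r .
\]
Hence $\Phi(P_r+tB,D)\ge rh_r$ for some value of $B$. A center $c\neq0$ can only increase the cost. By Lemma \ref{lem:tilt}, the relative excess cost for this $B$ is at least $tg_r/2+t^2/24=\kappa_0\delta/4+\delta^2/96$. \qed

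\subsection{Proof of Theorem \ref{thm:main}}
Both lower bounds rest on one observation. Let $\mu=0$, and draw $\Sigma$ from a prior under which $F(\Sigma)$ is a constant $F_0$. Let $\bar\Sigma$ be the posterior mean of $\Sigma$. Given the sample and the internal randomness of a learner, its expected cost is at least $\Phi(\bar\Sigma,D)\ge F(\bar\Sigma)$. Therefore
\begin{equation}\label{eq:bayes}
1+R_N\ge\EE F(\bar\Sigma)/F_0 .
\end{equation}

\emph{Lower bound in} (i). Let $N\ge n$ and $2\le r\le n$. Take $\Sigma=P_r+tB$ with $t\Let\sqrt{r/(48C_0N)}\le1/2$. Then $\bar\Sigma=P_r+t\bar B$, where $\tr\bar B=0$ and $\norm{\bar B}\le1$. Lemma \ref{lem:posterior} gives $\EE\norm{\bar B}^2\le1/48$, and so $\EE\norm{\bar B}\le1/4$. By Lemma \ref{lem:tilt}, $F_0\le rh_r$ and
\[
\EE F(\bar\Sigma)-F_0\ge rh_r\bigl(tg_r/4+t^2/48\bigr).
\]
Thus $R_N\gtrsim g_r\sqrt{r/N}+r/N$. It remains to use this once with $r=n$ and once with an $r\ge2$ that maximizes $\sqrt r\,g_r$.

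\emph{Lower bound in} (ii). Let $U$ be Haar distributed on $O(n)$ and $\Sigma\Let UP_{2N}U^\top$, so that $F_0=2Nh_{2N}$. Realize the sample as $V_j=Uz_j$, where the $z_j\sim\mathcal N(0,P_{2N})$ are independent of each other and of $U$. Choose, measurably in $z=(z_j)$, an orthogonal matrix $O$ that commutes with $P_{2N}$ and satisfies $O^\top z_j\in\image(P_N)$ for all $j$. Then $U'\Let UO$ is Haar distributed and independent of $z$, and $\Sigma=U'P_{2N}U'^\top$. The sample is a function of $z$ and the first $N$ columns of $U'$. If $\Pi$ is the projection onto the span of these columns, the mean of $\Sigma$ given $z$ and these columns is
\[
\Pi+\frac N{n-N}(I_n-\Pi)\succeq\frac NnI_n .
\]
Hence $\bar\Sigma\succeq(N/n)I_n$ and $F(\bar\Sigma)\ge Nh_n$. Now apply \eqref{eq:bayes}.

\smallskip
For the upper bounds we work in an eigenbasis of $\Sigma$, ordered by non-increasing eigenvalues, and put $S\Let\Sigma^{1/2}$ and $\nu\Let N-1$. Recall that $\hat\mu\sim\mathcal N(\mu,\Sigma/N)$ is independent of $\hS$, and that $\hS$ may be realized as $S(I+Z)S$ with $Z=GG^\top/\nu-I$ for a standard Gaussian matrix $G$ with $\nu$ columns. For both learners $DD^\top$ is independent of $\hat\mu$, and so
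\begin{equation}\label{eq:mean}
1+\EE\exc_{\mu,\Sigma}(\hat\mu,D)=(1+1/N)\,\EE\Phi(\Sigma,D)/F(\Sigma).
\end{equation}

\emph{Upper bound in} (i). Only the first $m$ rows of $G$ matter, where $m$ is the rank of $\Sigma$, so we take $Z$ of size $m\times m$. Note that $\nu\ge3n$. On the event $\norm Z\le1/2$ we apply Proposition \ref{prop:pert} with $\theta=1/2$. On its complement, with $L\Let\norm{(I_m+Z)^{-1}}$, we use $\Sigma\preceq L\hS$ to get
\[
\Phi(\Sigma,D)\le LF(\hS)\le L(1+\norm Z)F(\Sigma)\le12L\norm Z^3F(\Sigma).
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:gauss} now give
\[
\frac{\EE\Phi(\Sigma,D)}{F(\Sigma)}-1\lesssim\EE\norm Z^2+\kappa\EE\xi_{1/2}(Z)+\bigl(\EE L^2\,\EE\norm Z^6\bigr)^{1/2}\lesssim\frac nN+\frac\kappa{\sqrt N},
\]
and \eqref{eq:mean} completes the argument.

\emph{Upper bound in} (ii). Since $\Lambda$ is convex, $\lambda\in\Lambda$, so the dictionary in Algorithm \ref{alg} exists. Averaging over the permutation gives
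\[
W\Let\EE\bigl[(DD^\top)^{-1}\mid\hS\bigr]=\sum_{i\le r}\frac{v_iv_i^\top}{\lambda_i}+\omega\sum_{i>r}v_iv_i^\top,\qquad\omega\Let\frac1{n-r}\sum_{i>r}\frac1{\lambda_i}.
\]
From $\lambda\ge\beta^{(n)}/2$ and $r\le n/2$ we get $\norm W=\omega\le4h_n$. From $\lambda\ge\hat\lambda/2$ and Lemma \ref{lem:flat}(iii) we get
\[
\tr(W\hS)\le2F(\hS)+4h_n\sum_{i>r}\sigma_i(\hS)\le6\frac{h_n}{h_r}F(\hS).
\]
Here we let $G$ have $n$ rows, and put $Q\Let I_n-P_r$ and $L\Let\norm{(I_r+Z_{[r]})^{-1}}$. Then $P_r\Sigma P_r\preceq LP_r\hS P_r$, and $P_r\hS P_r\preceq2\hS+2Q\hS Q$ because $P_r=I_n-Q$. Thus
\[
\Sigma\preceq2L\hS+2LQ\hS Q+Q\Sigma Q,
\]
and consequently
\[
\tr(W\Sigma)\le12L\frac{h_n}{h_r}F(\hS)+4h_n\bigl(2L\tr(Q\hS)+\tr(Q\Sigma)\bigr).
\]
Condition on the first $r$ rows of $G$, which determine $L$. The conditional mean of $\hS$ is $P_r\hS P_r+Q\Sigma Q\preceq(1+\norm{Z_{[r]}})\Sigma$. Since $F(\hS)\le\Phi(\hS,D^*)$ for a dictionary $D^*$ optimal for $\Sigma$, the conditional mean of $F(\hS)$ is at most $(1+\norm{Z_{[r]}})F(\Sigma)$. The conditional mean of $\tr(Q\hS)$ is $\tr(Q\Sigma)$, which is at most $F(\Sigma)/h_r$ by Lemma \ref{lem:flat}(iii). Therefore
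\[
\EE\Phi(\Sigma,D)=\EE\tr(W\Sigma)\le\frac{h_n}{h_r}F(\Sigma)\,\EE\bigl[12L(1+\norm{Z_{[r]}})+8L+4\bigr].
\]
As $\nu\ge3r$, Lemma \ref{lem:gauss} for the first $r$ rows bounds the last expectation by a universal constant. We conclude by \eqref{eq:mean}.

\emph{Lower bound in} (iii). Let $N\Let N^*(\eps)$. If $4N\le n$, then (ii) and Lemma \ref{lem:flat}(iii) give
\[
h_n\le2(1+\eps)h_{2N}\le(1+\eps)h_{4N},
\]
so $r_\eps\le4N$. This inequality is trivial if $4N>n$. Moreover, $h_r\le(r/n)h_n$ implies $r_\eps\ge n/(1+\eps)$.

If $N\ge n$, part (i) gives $N\gtrsim n/\eps+\kappa^2/\eps^2$. If $N<n$, it gives $\eps\ge R_n\gtrsim1$. In that case $\kappa^2\le n$ yields
\[
n/\eps+\kappa^2/\eps^2\lesssim n/(1+\eps)\le r_\eps\le4N .
\]

\emph{Upper bound in} (iii). Let the integer $C_1\ge2$ be a valid constant for the upper bound in (ii), and put $r\Let C_1r_\eps$. If $r\le n/2$, then $h_r\ge C_1h_{r_\eps}$ by Lemma \ref{lem:flat}(iii). Hence $1+R_{4r}\le h_n/h_{r_\eps}\le1+\eps$ and $N^*(\eps)\le4C_1r_\eps$. Otherwise $n<2C_1r_\eps$, and the bound $N^*(\eps)\lesssim n+n/\eps+\kappa^2/\eps^2$ supplied by (i) suffices. \qed

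\subsection{Proof of Proposition \ref{prop:other}}
(i) We use \cite[Theorem 5.39]{Ver12}: if an $N\times d$ matrix has independent sub-Gaussian rows with second moment matrix $I_d$, then for $t\ge0$ its singular values lie within $C\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$. Here $C$ and $c$ depend only on the sub-Gaussian norm of the rows.

Work in an ordered eigenbasis of $\Sigma$. For each $j\le n$, apply this result to the $N$ copies of $(1,X_1,\dots,X_j)$, with $t^2=(ju+2)/c$. The failure probabilities sum to at most $e^{-u}$. Outside the failure event, and for $N\ge un$, the empirical second moment matrix of $(1,X_1,\dots,X_j)$ is within $C'_a\sqrt{ju/N}$ of the identity for every $j$. Its blocks contain the empirical first and second moments of $(X_1,\dots,X_j)$. Hence the sample mean $\bar X$ and the sample covariance $I_n+Z$ of $X$ satisfy
\[
\norm{\bar X}\le C''_a\sqrt{nu/N},\qquad\norm{Z_{[j]}}\le C''_a\sqrt{ju/N}\quad(1\le j\le n).
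\]
For large $C_a$ we have $\norm Z\le1/2$. Since $(\hat\mu-\mu)(\hat\mu-\mu)^\top\preceq\norm{\bar X}^2\Sigma$, Proposition \ref{prop:pert} with $\theta=1/2$, applied on $\image(\Sigma)$, gives the claim.

(ii) For a unit vector $v$ let $V=\zeta v$, where $\zeta=\pm p^{-1/2}$ with probability $p/2$ each and $\zeta=0$ otherwise. Then $\Sigma=vv^\top$ and $F(\Sigma)=h_1$. Draw $v$ uniformly from the sphere. With probability $(1-p)^N$, independently of $v$, all samples vanish. Given this event the expected cost is at least $F(I_n/n)=h_n$. Let $p\to0$, and recall that $h_n\ge nh_1$. \qed

\section{Proofs of the auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:flat}}
(i) The sequence $\beta$ is non-increasing, has sum $\tau_0$, and satisfies $\beta_i\ge\alpha_i$ for $i\le r$. Hence $\beta\in\Lambda$. Furthermore,
\[
\tau_l=\sum_{i\le l}(\beta_i-\alpha_i)+\sum_{i>l}\beta_i\le l\ell_r+(r-l)\beta_{l+1}\le r\beta_{l+1}.
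\]

(ii) Let $d<r$ be the number of indices with $\alpha_i>\ell_r$. Then $\tau_d=(r-d)\ell_r$, so $\psi_r(w)=\sum_{i\le d}1/\alpha_i+\tau_d/\ell_r^2=\sum_iw_i$. The inequality follows by taking $y=w$ in \eqref{eq:dual}. It gives $F(P_r)\ge rh_r$, and $\lambda=\beta$ attains this value.

(iii) For $i\le r$ let $\lambda_i$ be the integral of the step function $z\mapsto\beta^{(r')}_{\lceil z\rceil}$ over $J_i\Let((i-1)r'/r,\,ir'/r]$. The sequence $\lambda$ is non-increasing, has sum $\tau_0$, and its partial sums dominate those of $\beta^{(r')}$. Thus $\lambda\in\Lambda$. By the Cauchy--Schwarz inequality,
\[
\frac1{\lambda_i}\le\Bigl(\frac r{r'}\Bigr)^2\int_{J_i}w^{(r')}_{\lceil z\rceil}\,dz .
\]
Summation gives $rh_r=F(P_r)\le(r/r')^2r'h_{r'}$, which is the first claim. For the second we may assume that $A$ has rank greater than $r$. Its optimal spectrum $\lambda$ satisfies $1/\lambda_r\ge\frac1r\sum_{i\le r}1/\lambda_i\ge F(P_r)/r=h_r$, and $\lambda_i\le\lambda_r$ for $i>r$.

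(iv) For $i\le r/2$ we have $|w_i-z|+|w_{r+1-i}-z|\ge w_{r+1-i}-w_i$, with equality if $z$ is a median. This proves the first identity. The second follows from $w_{r+1-i}-w_i=\sum_{k=i}^{r-i}(w_{k+1}-w_k)$. \qed

\subsection{Proof of Lemma \ref{lem:key}}
Identity \eqref{eq:mass} is \eqref{eq:value} after summation by parts. Call $k\in\{1,\dots,m-1\}$ \emph{active} if $\gamma_k>0$. For active $k$ the optimal spectrum satisfies $\sum_{i>k}\lambda_i=\tau_k$. The constraints of $\Lambda$ at $k-1$ and $k+1$, and the monotonicity of $x$, then give
\begin{equation}\label{eq:active}
\alpha_{k+1}\le\lambda_{k+1}\le\lambda_k\le\alpha_k,\qquad\tau_k=\sum_{k<i\le m}\frac{s_i}{x_i}\le(\rho_k-k)\lambda_{k+1}.
\end{equation}
Also $2\le k+1\le\rho_k\le m$, so $\lceil\rho_k\rceil\le\frac32\rho_k$. We split the active indices into two groups.

\emph{Case 1: $3\lceil\rho_k\rceil\le m$.} Let $r\Let\lceil\rho_k\rceil$, $\beta\Let\beta^{(3r)}$ and $w\Let w^{(3r)}$. Since $\beta\in\Lambda$, \eqref{eq:active} shows that for $2r\le j\le3r$,
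\[
\beta_j\le\frac{\tau_k}{j-k}\le\frac{r-k}{2r-k}\,\alpha_k\le\frac{\alpha_k}2 .
\]
For $i\le k$ we have $\beta_i\ge\alpha_k$ and $3r+1-i\ge2r$, and therefore $w_{3r+1-i}\ge2w_i$. The $k$ largest entries of $w$ have mean at least $h_{3r}$, so
\[
3rh_{3r}g_{3r}\ge\frac12\sum_{i\le k}w_{3r+1-i}\ge\frac k2h_{3r}.
\]
Thus $k/r\le6g_{3r}$, and
\[
\min\{k,\rho_k-k\}\le\frac{2k(\rho_k-k)}{\rho_k}\le\frac{3k}r(\rho_k-k)\le18g_{3r}(\rho_k-k).
\]
As $\rho_k^\theta g_{3r}\le\kappa_\theta$, identity \eqref{eq:mass} shows that these indices contribute at most $18\kappa_\theta F(\Sigma)$ to \eqref{eq:key}.

\emph{Case 2: $3\lceil\rho_k\rceil>m$.} Let $\mathcal K$ be the set of these active indices, which we may assume nonempty. Let $k_0\Let\min\mathcal K$, $w\Let w^{(m)}$ and
\[
X\Let\sum_{k\in\mathcal K}\gamma_ks_{k+1}\min\{k,\rho_k-k\}.
\]
Since $\rho_k\le m$, it suffices to prove $X\le162g_mF(\Sigma)$.

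For active $k$ we have $(m-k)\ell_m\le\sum_{i>k}\beta^{(m)}_i\le\tau_k\le(m-k)\lambda_{k+1}$. Together with \eqref{eq:active}, this gives $w_{k+1}\ge1/\lambda_{k+1}$ and $w_k\le1/\lambda_k$. Hence
\[
\gamma_k=\frac{s_{k+1}}{\lambda_{k+1}}-\frac{s_k}{\lambda_k}\le s_{k+1}(w_{k+1}-w_k).
\]
By \eqref{eq:mass} and Lemma \ref{lem:flat}(iv), respectively,
\begin{equation}\label{eq:two}
X\le F(\Sigma)\qquad\text{and}\qquad X\le s_{k_0+1}^2\,mh_mg_m .
\end{equation}

Let $l\Let\lfloor m/9\rfloor$. Suppose first that $w_{l+1}<h_m/2$. For every $z$ the triangle inequality gives $\sum_i|w_i-h_m|\le2\sum_i|w_i-z|$. Therefore
\[
mh_mg_m\ge\frac12\sum_i|w_i-h_m|=\sum_i\max\{h_m-w_i,0\}\ge\frac{(l+1)h_m}2\ge\frac{mh_m}{18}.
\]
The first bound in \eqref{eq:two} then yields $X\le18g_mF(\Sigma)$.

Suppose now that $w_{l+1}\ge h_m/2$. We have $\rho_{k_0}\ge\frac23\lceil\rho_{k_0}\rceil>2m/9$, so the definition of $\rho_{k_0}$ gives
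\[
\sum_{i>l}s_i\ge(\rho_{k_0}-l)s_{k_0+1}\ge ms_{k_0+1}/9 .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:flat}(i),
\[
F(\Sigma)\ge\sum_{l<i\le m}\frac{s_i^2}{\lambda_i}\ge\frac{(\sum_{i>l}s_i)^2}{\tau_l}\ge\frac{ms_{k_0+1}^2w_{l+1}}{81}\ge\frac{s_{k_0+1}^2mh_m}{162}.
\]
The second bound in \eqref{eq:two} yields $X\le162g_mF(\Sigma)$. \qed

\subsection{Proof of Lemma \ref{lem:pca}}
Write $\sigma_j\Let s_j^2$, $\sigma_*\Let\sigma_{k+1}$ and $T\Let\sum_{i>k}\sigma_i$. With $(e_i)$ the standard basis of $\R^m$, let
\[
Q\Let\sum_{i>k}e_ie_i^\top,\qquad Q'\Let\sum_{i>k}v_iv_i^\top,\qquad H\Let Q'-Q,\qquad Y\Let SHS .
\]
Then $\tr H=0$, and $H_{jj}=\norm{He_j}^2$ for $j\le k$, while $H_{jj}=-\norm{He_j}^2$ for $j>k$. As in \cite[Lemma 2.6]{RW20}, it follows that
\[
\Delta\Let\tr(\Sigma H)=\sum_j|\sigma_j-\sigma_*|\,\norm{He_j}^2 .
\]
In the same way,
\begin{equation}\label{eq:GD}
\Gamma_k=\tr(SH)=\sum_j|s_j-s_{k+1}|\,\norm{He_j}^2\le\Delta/s_{k+1}.
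\end{equation}
Ky Fan's principle gives $\tr(\Sigma'H)\le0$. This has two consequences:
\[
\Delta\le-\tr(ZY),\qquad\tr(\Sigma Q')\le2\tr(\Sigma'Q')\le2\tr(\Sigma'Q)\le3T .
\]

Let $\Pi$ be the coordinate projection onto the indices with $\sigma_*/2\le\sigma_j\le2\sigma_*$, all of which are at most $j_k$. Let $\bar\Pi\Let I_m-\Pi$, and let $\mathcal J$ be the set of the remaining indices. From $Y=\Pi Y\Pi+\bar\Pi Y+\Pi Y\bar\Pi$ and the symmetry of $Y$ we get
\begin{equation}\label{eq:split}
\Delta\le\norm{Z_{[j_k]}}\,\norm{\Pi Y\Pi}_1+2\norm Z\,\norm{\bar\Pi Y}_1 .
\end{equation}
The matrix $H$ is a difference of two projections of rank $k$, so $\norm{\Pi Y\Pi}_1\le2\sigma_*\norm H_1\le4k\sigma_*$. Also $\norm{\Pi Y\Pi}_1\le\tr(\Sigma Q')+\tr(\Sigma Q)\le4T$.

For $j\in\mathcal J$ we have $\sigma_j\le2|\sigma_j-\sigma_*|$ and $\sigma_j+2\sigma_*\le5|\sigma_j-\sigma_*|$. Hence
\begin{align*}
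\norm{\bar\Pi SH}_F^2&=\sum_{j\in\mathcal J}\sigma_j\norm{He_j}^2\le2\Delta,\\
\norm{\bar\Pi HS}_F^2&\le\norm{HS\bar\Pi}_F^2+2\sigma_*\norm{\bar\Pi H}_F^2=\sum_{j\in\mathcal J}(\sigma_j+2\sigma_*)\norm{He_j}^2\le5\Delta .
\end{align*}
Since $H=HQ'+QH$ and the matrices $S,Q,\bar\Pi$ commute,
\[
\bar\Pi Y=(\bar\Pi SH)(Q'S)+(SQ)(\bar\Pi HS).
\]
The trace norm of a product is at most the product of the Frobenius norms, so $\norm{\bar\Pi Y}_1\le\sqrt{6\Delta T}+\sqrt{5\Delta T}\le5\sqrt{\Delta T}$. We insert these bounds in \eqref{eq:split} and use $10\norm Z\sqrt{\Delta T}\le\Delta/2+50\norm Z^2T$. The result is
\[
\Delta\le8\norm{Z_{[j_k]}}\min\{k\sigma_*,T\}+100\norm Z^2T .
\]
The lemma follows from \eqref{eq:GD} and $T\le s_{k+1}\sum_{i>k}s_i$. \qed

\subsection{Proof of Proposition \ref{prop:pert}}
Let $s'_i\Let\sqrt{\sigma_i(\Sigma')}$, so that $s_i^2/2\le(s_i')^2\le3s_i^2/2$. Let $x$, $\gamma_k$ and $\rho_k$ be the quantities associated with $\Sigma'$ by Theorem \ref{thm:sc} and Lemma \ref{lem:key}. For suitable eigenvectors $v_i$ of $\Sigma'$,
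\[
\Phi(\Sigma,D')=\sum_i\frac{x_i}{s'_i}\norm{Sv_i}^2 .
\]
We use the same $x$ as a feasible point in the dual problem for $\Sigma$. By \eqref{eq:dual} and \eqref{eq:value}, $F(\Sigma)\ge\sum_ix_i(2s_i-s'_i)$. Subtracting and completing the square, we obtain
\begin{equation}\label{eq:square}
\Phi(\Sigma,D')-F(\Sigma)\le\sum_i\frac{x_i}{s'_i}\norm{(s'_iI_m-S)v_i}^2+2\sum_ix_i\bigl(\langle v_i,Sv_i\rangle-s_i\bigr).
\end{equation}

The eigenvalue equation for $v_i$ can be written as
\[
(s'_iI_m-S)v_i=(s'_iI_m+S)^{-1}SZSv_i .
\]
The norm of the right-hand side is at most $\norm Z\norm{Sv_i}\le\sqrt2\norm Zs'_i$, because $\Sigma\preceq2\Sigma'$. By \eqref{eq:value}, the first sum in \eqref{eq:square} is at most $2\norm Z^2F(\Sigma')$.

Since $\sum_i\langle v_i,Sv_i\rangle=\sum_is_i$, summation by parts turns the second sum into $\sum_{k=1}^{m-1}\gamma_k\Gamma_k$. For $j\le j_k$ we have
\[
(s'_j)^2\ge s_j^2/2\ge s_{k+1}^2/4\ge(s'_{k+1})^2/6 .
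\]
Hence $j_k\le3\rho_k$ and $\norm{Z_{[j_k]}}\le(3\rho_k)^\theta\xi_\theta(Z)$. Lemma \ref{lem:pca} and $s_i\le\sqrt2s'_i$ now give
\[
\Gamma_k\le20\,\xi_\theta(Z)\,s'_{k+1}\rho_k^\theta\min\{k,\rho_k-k\}+150\norm Z^2s'_{k+1}(\rho_k-k).
\]
By Lemma \ref{lem:key} applied to $\Sigma'$,
\[
\sum_k\gamma_k\Gamma_k\lesssim\bigl(\kappa_\theta\xi_\theta(Z)+\norm Z^2\bigr)F(\Sigma').
\]
Finally, $F(\Sigma')\le\frac32F(\Sigma)$. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}
Let $\beta\Let\beta^{(r)}$ and $w\Let w^{(r)}$. The choice $\lambda=\beta$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:first}
F(P_r+tB)\le rh_r(1-tg_r).
\end{equation}
For a second choice let $u\Let t/2$. For $i\le r/2$ and $i'\Let r+1-i$ set
\[
\lambda_i\Let\beta_i+u\beta_{i'},\qquad\lambda_{i'}\Let(1-u)\beta_{i'},
\]
and keep the middle entry of $\beta$ if $r$ is odd. The partial sums of $\lambda$ dominate those of $\beta$, and the total is unchanged. So the non-increasing rearrangement of $\lambda$ lies in $\Lambda$, and some dictionary has $DD^\top=\diag(\lambda)$ in an ordered eigenbasis of $B$. With $z\Let w_i/w_{i'}\le1$,
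\begin{align*}
\frac{1+t}{\lambda_i}&=w_i+\frac{uz(2-z)}{1+uz}\,w_{i'}\le w_i+uw_{i'},\\
\frac{1-t}{\lambda_{i'}}&=\Bigl(1-\frac u{1-u}\Bigr)w_{i'}\le(1-u-u^2)w_{i'} .
\end{align*}
Since $\sum_{i\le r/2}w_{i'}\ge\lfloor r/2\rfloor h_r\ge rh_r/3$, we get $F(P_r+tB)\le rh_r(1-t^2/12)$. The average of this bound and \eqref{eq:first} is the first claim.

For the second, let $a_i\Let\sigma_i(A)$. For $z\ge-1$ we have $2+z-2\sqrt{1+z}=(\sqrt{1+z}-1)^2\le z^2$. Lemma \ref{lem:flat}(ii) therefore gives
\[
F(P_r+tA)\ge\sum_iw_i\bigl(1+ta_i-t^2a_i^2\bigr).
\]
As $\sum_ia_i=0$, we may subtract the median of $w$ in $\sum_iw_ia_i$. By Lemma \ref{lem:flat}(iv) this sum is at least $-\norm Arh_rg_r$, and the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:posterior}}
We work in $\R^r$. Let $\Sigma\Let I_r+tB$ and $M\Let\frac1N\sum_jV_jV_j^\top$. Since $\det\Sigma$ is constant, the posterior density of $B$ with respect to the prior is proportional to
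\[
\mathcal L(B)\Let\exp\bigl(-\tfrac N2\tr(M\Sigma^{-1})\bigr).
\]
Fix the sample and a skew-symmetric matrix $A$. Along the flow $B\mapsto e^{zA}Be^{-zA}$, the derivative of $B$ at $z=0$ is $[A,B]$. The derivative of $\log\mathcal L$ is $-\frac N2\tr(A\Omega)$, where $\Omega\Let[\Sigma^{-1},M]$ is skew-symmetric. The prior is invariant under the flow, so the derivative of the smooth function $[A,B]\mathcal L(B)$ has prior mean zero. Writing $\EE'$ for the posterior expectation, we obtain
\begin{equation}\label{eq:ibp}
\EE'\bigl([A,[A,B]]\bigr)=\tfrac N2\,\EE'\bigl(\tr(A\Omega)\,[A,B]\bigr).
\end{equation}
Let $A$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. Direct multiplication gives
\[
\sum_AA^2=-(r-1)I_r,\qquad\sum_AABA=B-(\tr B)I_r=B,\qquad\sum_A\tr(A\Omega)A=-2\Omega .
\]
In particular $\sum_A[A,[A,B]]=-2rB$. Summing \eqref{eq:ibp} over $A$ therefore yields
\[
\bar B=\frac N{2r}\,\EE'\bigl([\Omega,B]\bigr).
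\]

Let $Z\Let\Sigma^{-1/2}M\Sigma^{-1/2}-I_r$. We have $\Omega=[\Sigma^{-1}-I_r,\,M-\Sigma]$, where $\norm{\Sigma^{-1}-I_r}\le2t$ and $\norm{M-\Sigma}\le\frac32\norm Z$. Hence $\norm{[\Omega,B]}\le12t\norm Z$, and Jensen's inequality gives
\[
\EE\norm{\bar B}^2\le(6Nt/r)^2\,\EE\norm Z^2 .
\]
Given $B$, the matrix $Z$ is distributed as in Lemma \ref{lem:gauss} with $m=r$ and $\nu=N$. Thus $\EE\norm Z^2\lesssim r/N$, which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}
By \cite[Theorem II.13]{DS01}, the singular values of the first $j$ rows of $G$ lie within $\sqrt j+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$. Take $t=u\sqrt j$ with $u\ge1$. On this event,
\[
\norm{Z_{[j]}}\le4u\sqrt{j/\nu}+4u^2j/\nu\le8u^2\sqrt{j/\nu}.
\]
A union bound gives $\PP\bigl(\xi_{1/2}(Z)>8u^2/\sqrt\nu\bigr)\le2\sum_{j\ge1}e^{-ju^2/2}\le6e^{-u^2/2}$. Integration proves the first claim, and $\norm Z\le\sqrt m\,\xi_{1/2}(Z)$ proves the second.

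For the last claim we may assume $m\ge2$, since appending a row to $G$ can only decrease the least eigenvalue of $GG^\top$. Let $k\Let\nu-m+1$. The proof of \cite[Lemma 4.1]{CD05} shows that
\[
\PP\bigl(\sigma_m(GG^\top)\le\nu/z^2\bigr)\le(\nu/z)^k/k!\qquad\text{for all }z>0 .
\]
Here $k\ge\max\{5,2\nu/3\}$ and $k!\ge(k/e)^k$. Hence $\PP\bigl(\norm{(I_m+Z)^{-1}}\ge z^2\bigr)\le(5/z)^5$ for $z\ge5$, and integration completes the proof. \qed

\begin{thebibliography}{CFKLT06}

\bibitem[CD05]{CD05} Z.~Chen and J.~J. Dongarra, \emph{Condition numbers of Gaussian random matrices}, SIAM J. Matrix Anal. Appl. \textbf{27} (2005), 603--620; arXiv:0810.0800.

\bibitem[CFKLT06]{CFKLT06} P.~G. Casazza, M.~Fickus, J.~Kova\v{c}evi\'c, M.~T. Leon and J.~C. Tremain, \emph{A physical interpretation of tight frames}, in Harmonic Analysis and Applications, Birkh\"auser, 2006, 51--76.

\bibitem[CL10]{CL10} P.~G. Casazza and M.~T. Leon, \emph{Existence and construction of finite frames with a given frame operator}, Int. J. Pure Appl. Math. \textbf{63} (2010), 149--157.

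\bibitem[DS01]{DS01} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, 317--366.

\bibitem[JEG16]{JEG16} A.~Jung, Y.~C. Eldar and N.~G\"ortz, \emph{On the minimax risk of dictionary learning}, IEEE Trans. Inform. Theory \textbf{62} (2016); arXiv:1507.05498.

\bibitem[MW20]{MW20} C.~Milbradt and M.~Wahl, \emph{High-probability bounds for the reconstruction error of PCA}, Statist. Probab. Lett. \textbf{161} (2020); arXiv:1909.10787.

\bibitem[RW20]{RW20} M.~Rei\ss{} and M.~Wahl, \emph{Non-asymptotic upper bounds for the reconstruction error of PCA}, Ann. Statist. \textbf{48} (2020). Numbering follows arXiv:1609.03779.

\bibitem[SC17a]{SC17a} M.~R. Sheriff and D.~Chatterjee, \emph{Optimal dictionary for least squares representation}, J. Mach. Learn. Res. \textbf{18} (2017); arXiv:1603.02074.

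\bibitem[SC17b]{SC17b} M.~R. Sheriff and D.~Chatterjee, \emph{A complete characterization of optimal dictionaries for least squares representation}, arXiv:1710.06763 (2017).

\bibitem[VA99]{VA99} P.~Viswanath and V.~Anantharam, \emph{Optimal sequences and sum capacity of synchronous CDMA systems}, IEEE Trans. Inform. Theory \textbf{45} (1999), 1984--1991.

\bibitem[Ver12]{Ver12} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in Compressed Sensing, Cambridge University Press, 2012, 210--268.

\bibitem[VMB11]{VMB11} D.~Vainsencher, S.~Mannor and A.~M. Bruckstein, \emph{The sample complexity of dictionary learning}, J. Mach. Learn. Res. \textbf{12} (2011); arXiv:1011.5395.

\bibitem[Wah21]{Wah21} M.~Wahl, \emph{Van Trees inequality, group equivariance, and estimation of principal subspaces}, arXiv:2107.08723 (2021).

\end{thebibliography}

\end{document}
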